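# The Asynchronous Residual Gradient Algorithm Can Converge Provably Faster than TD(0)

Claude

*Autonomous unpublished manuscript*

## Abstract

Schoknecht and Merke proved that synchronous TD(0) converges asymptotically at least as fast as the residual gradient (RG) algorithm if the representation is tabular, the states are sampled uniformly and the eigenvalues are real. We determine how far this result extends to asynchronous updates, in which the states are visited in a fixed order and each update uses all transitions from one state. For every discount factor $\gamma\ge0.9$ we construct a problem with $O((1-\gamma)^{-2.41})$ states that satisfies all three hypotheses and on which the ranking is reversed. With a suitable order and one constant learning rate, the RG algorithm halves the error in a number of sweeps that is independent of $\gamma$. TD(0) needs $\Omega(1/(1-\gamma))$ sweeps for every fixed order and every constant learning rate. For RG learning rates at which no update increases the error, we show that the largest possible advantage on $N$ states is $\min\{1/(1-\gamma),\sqrt N\}$, up to powers of $\log N$.

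## 1. Introduction

Policy evaluation is a basic step of Reinforcement Learning (RL). Two classical methods for it are TD(0) (Sutton, 1988) and the residual gradient (RG) algorithm (Baird, 1995). The RG algorithm descends the Bellman error and is therefore stable, but it is known for being slow. Schoknecht and Merke (2003) gave a theoretical explanation. They consider synchronous updates with optimal learning rates, a tabular representation, uniform sampling and real eigenvalues. In this setting TD(0) is asymptotically faster, except for a degenerate case of equality, because the RG algorithm squares the condition number. Sharifnassab and Sutton (2023) showed that the squared condition number is typically at least of order $H^2$, where $H=1/(1-\gamma)$ is the horizon.

Both algorithms are usually run asynchronously, and Schoknecht and Merke motivate their analysis as a guide to that case. In this paper we show that the asynchronous ranking can be the opposite one. We construct problems that satisfy their hypotheses and on which the synchronous RG algorithm needs order $H^2$ iterations. With state-by-state updates in a suitable fixed order it needs only $O(1)$ sweeps, while asynchronous TD(0) needs $\Omega(H)$ sweeps. We then prove lower bounds for the RG algorithm at learning rates that never increase the error. They show that the speed-up and the size of the example are nearly optimal. They also show that the example needs a non-random order, stochastic transitions and a learning rate very close to the largest admissible one.

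The asynchronous RG algorithm is the method of Kaczmarz (1937), and asynchronous TD(0) is successive over-relaxation. Over-relaxation is known to gain a square root of the condition number for consistently ordered matrices (Young, 1954). The general guarantees for the Kaczmarz method deteriorate with the condition number (Strohmer & Vershynin, 2009; Oswald & Zhou, 2017). Yu and Diakonikolas (2026) give conditions under which its cyclic form beats its randomised form.

Closest to our technique is the work of Shao (2021), who follows Steinerberger (2021) in replacing projections by reflections. Shao's method is governed by the inverse distance from 1 to the spectrum of a product of reflections. He bounds this quantity by $O(\kappa^2\log N)$ in general and by $O(\kappa)$ for random matrices, where $\kappa$ is the condition number. Our key lemma exhibits Bellman equations for which it stays bounded as $\kappa\to\infty$. Alternating reflections with dissipative steps is known in lattice simulation as hybrid over-relaxation (Wolff, 1992). In our example a single learning rate produces both kinds of step.

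## 2. Asynchronous Reinforcement Learning

### 2.1. Policy Evaluation

Let $P\in\mathbb R^{N\times N}$ be the transition matrix of a fixed policy, $R$ the vector of expected rewards and $\gamma\in(0,1)$ the discount factor. They may be the empirical quantities of a stored transition set. We write
$$\varepsilon=1-\gamma,\qquad H=1/\varepsilon,\qquad L=I-\gamma P .$$
The value function $w^*$ solves $Lw^*=R$, and $e=w-w^*$ is the error. Let $a_i^\top$ be the $i$-th row of $L$, $u_i$ the $i$-th unit vector and $\mathbf 1$ the vector of ones. Then $a_i^\top\mathbf 1=\varepsilon$. Throughout, the representation is tabular and all states have equal weight.

The norm $\|\cdot\|$ is Euclidean and $\varrho$ is the spectral radius. The letters $c$ and $C$ denote positive absolute constants whose values may change.

### 2.2. The TD(0) and the Residual Gradient Algorithm

The Bellman residual of state $i$ is $R_i-a_i^\top w$. An update at state $i$ adds $\alpha$ times this residual to $w$, in direction $u_i$ for TD(0) and in direction $a_i$ for the RG algorithm. The error is therefore multiplied by
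$$I-\alpha u_ia_i^\top\quad\text{(TD)},\qquad I-\alpha a_ia_i^\top\quad\text{(RG)}. \tag{1}$$

Adding the $N$ increments at the same $w$ gives the synchronous iteration matrices $I-\alpha L$ and $I-\alpha L^\top L$ of Schoknecht and Merke. In an asynchronous *sweep* the same $N$ updates are applied one after another in a fixed order. We denote the resulting products by $M_{TD}$ and $M_{RG}$. For both algorithms the cost of a sweep is proportional to the number of nonzero entries of $L$.

Each update in (1) uses all transitions from one state. This is the natural unit, because the Bellman error is a sum over start states. For deterministic problems it is a single transition. Updates from single transitions in general are treated in section 5.

### 2.3. A Different Representation

We will use the following standard description of successive RG updates (cf. Oswald & Zhou, 2017; Shao, 2021, Lemma 3).

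**Lemma 1** *Let $B$ have rows $b_1^\top,\dots,b_n^\top$, and let $\Lambda$ be the strictly lower triangular part of $BB^\top$. Put $v_0=v$, $r_i=b_i^\top v_{i-1}$ and $v_i=v_{i-1}-\alpha r_ib_i$. Then*
$$(I+\alpha\Lambda)r=Bv,\qquad v_n=v-\alpha B^\top r,\qquad \|v\|^2-\|v_n\|^2=\sum_i\alpha(2-\alpha\|b_i\|^2)r_i^2 .$$

**Proof:** We have $v_{i-1}=v-\alpha\sum_{j<i}r_jb_j$, which gives the first two identities. The third follows by expanding $\|v_{i-1}-\alpha r_ib_i\|^2$ and summing over $i$. □

## 3. Convergence

### 3.1. Convergence Rate and Learning Rate

The asymptotic convergence rate of a sweep $M$ is $\varrho(M)$. We also use the *halving time*
$$\tau(M)=\min\{t\ge1:\|M^t\|\le\tfrac12\},$$
which takes transient growth of the error into account.

Let $\nu=\max_i\|a_i\|^2$. By Lemma 1, no RG update can increase the error if and only if $\alpha\le2/\nu$. We call the learning rates $0<\alpha\le 2/\nu$ *admissible* for the RG algorithm. TD(0) may use any $\alpha>0$.

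### 3.2. Comparison of TD(0) and RG

The following theorem is our main result. The example is described in section 4.1, and the proof is given in the appendix.

**Theorem 1** *Let $\gamma\in[0.9,1)$ and $\beta\in[\frac14,\frac12)$. There is a transition matrix $P$ with $N\le4H^{1/\beta}$ states, only real eigenvalues and at most $2\log_2N$ successors per state, such that the following holds.*

*(a) For a suitable order and $\alpha=2/\nu$,*
$$\|M_{RG}^2\|\le1-c(1-2\beta)^2 .$$
*In particular, $\varrho(M_{RG})\le1-c(1-2\beta)^2$ and $\tau(M_{RG})\le C(1-2\beta)^{-2}$.*

*(b) For every order and every $\alpha>0$,*
$$\varrho(M_{TD})\ge1-C(1-\gamma)\qquad\text{and}\qquad\tau(M_{TD})\ge cH .$$

*If $2^{-\beta}$ is rational, then $P$ comes from a finite transition set in which all start states are equally frequent.*

The choice $2^{-\beta}=3/4$ gives $N\le4H^{2.41}$ and a convergence rate of the RG algorithm that is bounded away from one, uniformly in $\gamma$. The learning rate is computed from the row norms and needs no knowledge of eigenvalues.

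### 3.3. Limits of the Reversal

Self transitions shorten the relevant time scale. We therefore define the effective horizon $h=\max_iL_{ii}/\varepsilon$, which satisfies $1\le h\le H$ and $\sqrt\nu\ge h\varepsilon$.

**Theorem 2** *Let $P$ be any transition matrix on $N\ge2$ states. Let the RG algorithm use the admissible learning rate $\alpha=(2-\theta)/\nu$, where $0\le\theta<2$.*

*(a) In every order, TD(0) with learning rate $1/\max_iL_{ii}$ satisfies $\tau(M_{TD})\le2h\ln(2\sqrt N)$.*

*(b) In every order,*
$$\tau(M_{RG})\ge\max\Big\{\frac{h}{4\sqrt N},\ \frac{\theta h^2}{8}\Big\}.$$

*(c) If the updated states are drawn independently and uniformly, there is an initial error $e^0$ such that the RG error $e$ after $tN$ updates satisfies $\mathbb E\|e\|\ge(1-2t/h^2)\|e^0\|$.*

**Proof:** (a) An update replaces $e_i$ by a nonnegative combination of the entries of $e$ with total weight $1-1/h$. Hence $\|M_{TD}\|_\infty\le1-1/h$ and $\|M_{TD}^t\|\le\sqrt N\exp(-t/h)$. It suffices to take $t=\lceil h\ln(2\sqrt N)\rceil$.

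(b) Start from $e=\mathbf 1$, and suppose that $t$ sweeps halve its norm. Let $r_1,\dots,r_{tN}$ be the quantities of Lemma 1 for these updates. The sum $\mathbf 1^\top e$ falls from $N$ to at most $N/2$, and the $k$-th update changes it by $-\alpha\varepsilon r_k$. Thus
$$N/2\le\alpha\varepsilon\sum_k|r_k|. \tag{2}$$
The error never grows, so $|r_k|\le\sqrt{\nu N}$. Now (2) gives $t\ge\sqrt\nu/(4\varepsilon\sqrt N)\ge h/(4\sqrt N)$.

If $\theta>0$, Lemma 1 also gives $\alpha\theta\sum_kr_k^2\le N$. By the Cauchy–Schwarz inequality, the right side of (2) is then at most $\varepsilon N\sqrt{t\alpha/\theta}$. Hence $t\ge\theta/(4\alpha\varepsilon^2)\ge\theta h^2/8$.

(c) Each update multiplies the expected error by $I-\alpha L^\top L/N$. Since $L\mathbf 1=\varepsilon\mathbf 1$, the matrix $L^\top L$ has an eigenvalue $\lambda\le\varepsilon^2$, and $\alpha\lambda/N\le2/(h^2N)\le1$. Let $e^0$ be a corresponding eigenvector. Then
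$$\mathbb E\|e\|\ge\|\mathbb Ee\|=(1-\alpha\lambda/N)^{tN}\|e^0\|\ge(1-2t/h^2)\|e^0\|. \qquad\square$$

Thus TD(0) does have the smaller halving time, in every order, as soon as $\theta>16\ln(2\sqrt N)/h$. The reversal is confined to a narrow range of learning rates just below $2/\nu$.

Together the two theorems determine how large the reversal can be. Let $\Gamma(N,\gamma)$ be the supremum of
$$\frac{\min_{\alpha>0}\tau(M_{TD})}{\min_{0<\alpha\le2/\nu}\tau(M_{RG})}$$
over all transition matrices with at most $N$ states and all orders.

**Corollary 1** *For all $N\ge2$ and $\gamma\in(0,1)$,*
$$c\,\frac{\min\{H,\sqrt N\}}{\ln^2N}\ \le\ \Gamma(N,\gamma)\ \le\ C\min\{H,\sqrt N\}\,\ln N .$$
*The lower bound is attained with real eigenvalues.*

**Proof:** The upper bound follows from Theorem 2(a) and $\tau(M_{RG})\ge\max\{1,h/(4\sqrt N)\}$.

The choice $P=I$ shows that $\Gamma\ge1$. For the lower bound we may therefore assume that $\min\{H,\sqrt N\}$ exceeds a large constant. Put
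$$\beta=\tfrac12-\tfrac1{\ln N},\qquad H'=\min\{H,(N/4)^\beta\}\ge c\min\{H,\sqrt N\}.$$
Apply Theorem 1 with $\gamma'=1-1/H'$. This gives a matrix $P'$ with at most $N$ states and a ratio of halving times of at least $cH'/\ln^2N$.

Now let $s=H'\gamma'/(H\gamma)\le1$ and $P=(1-s)I+sP'$. Then $I-\gamma P=(H'/H)(I-\gamma'P')$. Multiplying $L$ by a constant only rescales the learning rates and the admissible range. Hence $P$ has the same ratio at discount factor $\gamma$. □

In particular, an advantage of order $H$ requires $N\ge H^{2-o(1)}$ states. The exponent $1/\beta$ in Theorem 1 can be taken arbitrarily close to this value.

## 4. Applications

### 4.1. A Ring with Leaves

We now define the problem of Theorem 1. Let $n=2^p$ be the smallest power of two with $n\ge H^{1/\beta}$, and let $q=2^{-\beta}$. Let $J$ be the cyclic shift on $\mathbb Z_n$, and put $\Delta_l=I-\frac12(J^{2^l}+J^{-2^l})$. Define
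$$P_0=I-\frac{15}{16}\Delta_0-\frac{1-q}{32}\sum_{l=0}^{p-1}q^l\Delta_l,\qquad Q=\sum_{l=0}^4\frac{5-l}{15}J^l,\qquad P=\begin{pmatrix}P_0&0\\Q&0\end{pmatrix}. \tag{3}$$

The first $n$ states form a *ring*. On it the process is a symmetric random walk with occasional jumps of length $2^l$. The other $n$ states are *leaves*, each of which leads to five ring states.

The diagonal entries of $P_0$ lie in $[\frac1{32},\frac1{16}]$, and $P$ is stochastic. Its eigenvalues are zero and those of the symmetric matrix $P_0$, so they are real. Its entries are rational if $q$ is rational. The bounds on $N=2n$ and on the number of successors are immediate.

The RG algorithm visits the ring states in the order $0,1,\dots,n-1$ and then visits the leaves. The idea of the proof is as follows. The ring rows of $L$ have equal norm and are the longest rows, so at $\alpha=2/\nu$ every ring update is a reflection. A pass through the ring does not reduce the error at all. Because of the long jumps, however, it *moves* every ring vector by a fixed fraction of its length. The leaves remember the ring values of the previous sweep and therefore see large residuals. Their rows are shorter, so their updates remove a fixed fraction of the error. In TD(0) the leaves have no influence on the ring, and they only force $\alpha<2$.

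Synchronous updates on the same problem behave as Schoknecht and Merke predict. TD(0) with $\alpha=1$ has rate $\gamma$. The matrix $L^\top L$ has an eigenvalue at most $\varepsilon^2$ and an eigenvalue at least 1. Hence the synchronous RG algorithm has rate at least $(1-\varepsilon^2)/(1+\varepsilon^2)$ for every learning rate. Since $h=H$, Theorem 2(c) shows that it also needs $H^2/4$ sweeps in random order.

It is not essential that the leaves are transient. Let ring state $s$ move to leaf $t$ with probability $\eta Q_{ts}$, and subtract $\eta$ from the diagonal of $P_0$. The chain becomes irreducible and reversible, with stationary weights proportional to 1 on the ring and $\eta$ on the leaves. For fixed $\gamma$ and small $\eta>0$, parts (a) and (b) persist by continuity, with adjusted constants. For (b) only a bounded range of $\alpha$ matters, because $|\det M_{TD}|=\prod_i|1-\alpha L_{ii}|\ge1$ for large $\alpha$.

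### 4.2. A Problem with Four States

The constants in Theorem 1 are large. A modest reversal already occurs in the deterministic problem $1\to2\to3\to1$, $4\to2$, whose transition matrix has complex eigenvalues. Both algorithms use the order $1,2,3,4$.

The eigenvalues of $M_{TD}$ include the roots of $\chi(\lambda)=(\lambda+\alpha-1)^3-(\alpha\gamma)^3\lambda$. Put $s=\gamma^{3/2}$. For $\alpha\le1$ we have $\chi(s)\le0$, and for $\alpha\ge1$ we have $\chi(-s)\ge0$. Hence $\varrho(M_{TD})\ge\gamma^{3/2}$ for every $\alpha>0$. At $\gamma=0.9$ this exceeds $0.853$.

For $\gamma=0.9$ and the admissible learning rate $\alpha=1.015$, the characteristic polynomial of $M_{RG}$ is, after rounding,
$$(\lambda^2-1.6672\lambda+0.6968)(\lambda^2+0.9257\lambda+0.7048).$$
Thus $\varrho(M_{RG})\approx0.840$. With synchronous updates, TD(0) attains the rate $0.9$, while the rate of the RG algorithm is at least $0.989$.

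## 5. Reinforcement Learning with Single Transitions

Baird's update for a single transition $x\to z$ has the linear part $I-\alpha bb^\top$, where $b=u_x-\gamma u_z$. For $x\ne z$ it is nonexpansive exactly if $\alpha\le2/(1+\gamma^2)$. With such updates no order gives a rate per $N$ updates that is independent of the horizon.

**Theorem 3** *Let $\gamma\ge\frac12$ and $0<\alpha\le2/(1+\gamma^2)$. Every product $M$ of $m$ single-transition RG updates on $N$ states satisfies $\varrho(M)\ge\gamma^{2m/N}$.*

**Proof:** A self transition multiplies one coordinate by $1-\alpha\varepsilon^2$. This is at least $\gamma^2$, because $\alpha\varepsilon\le1\le1+\gamma$.

Let $\alpha\ge1$. Every other update has a determinant of modulus $\alpha(1+\gamma^2)-1\ge\gamma^2$. Hence $\varrho(M)^N\ge|\det M|\ge\gamma^{2m}$.

Let $\alpha\le1$. An update with $x\ne z$ acts on $(e_x,e_z)$ by the nonnegative matrix
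$$\begin{pmatrix}1-\alpha&\alpha\gamma\\\alpha\gamma&1-\alpha\gamma^2\end{pmatrix}.$$
For positive $e$, the Cauchy–Schwarz inequality shows that $e_xe_z$ is multiplied by at least
$$\Big(\sqrt{(1-\alpha)(1-\alpha\gamma^2)}+\alpha\gamma\Big)^2\ge(1-\alpha+\alpha\gamma)^2\ge\gamma^2 .$$
So the product of the entries of $M^t\mathbf 1$ is at least $\gamma^{2tm}$. This gives $\|M^t\|_\infty\ge\gamma^{2tm/N}$, and the claim follows as $t\to\infty$. □

For a deterministic problem a sweep has $m=N$, so $\varrho(M_{RG})\ge\gamma^2$ in this range of parameters. TD(0) with $\alpha=1$ has $\varrho(M_{TD})\le\gamma$ in every order. The RG algorithm is therefore asymptotically at most twice as fast. The unbounded advantage in Theorem 1 requires stochastic transitions.

## 6. Conclusions

The synchronous comparison of TD(0) and the RG algorithm does not carry over to asynchronous sweeps, even under its original hypotheses. At admissible learning rates the RG algorithm can be faster by a factor of $\min\{1/(1-\gamma),\sqrt N\}$, up to logarithms, and by no more. Its slowness is thus not determined by the condition number of the Bellman error alone.

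The example is finely balanced and is not meant as a practical recommendation. By Theorem 2(b), a bounded halving time on it requires a learning rate within a relative distance $O((1-\gamma)^2)$ of $2/\nu$. We have not closed the logarithmic gap in Corollary 1. Our lower bounds also do not cover RG learning rates at which single updates can increase the error.

## Appendix

We first fix notation and prove three auxiliary lemmas. Put $\delta=1-2\beta$. For $j\in\mathbb Z_n$, let $|j|$ be the cyclic distance from $j$ to 0, and let $\langle j\rangle=\max\{1,|j|\}$.

Let $L_0=I-\gamma P_0$ be the ring block of $L$. It is symmetric and circulant. With $\zeta=\exp(2\pi\mathrm i/n)$, its orthonormal eigenvectors are $f_j(s)=n^{-1/2}\zeta^{js}$, and its eigenvalues are
$$\sigma_j=\varepsilon+\frac{15\gamma}{16}\Big(1-\cos\frac{2\pi j}n\Big)+\frac{\gamma(1-q)}{32}\sum_{l=0}^{p-1}2^{-\beta l}\Big(1-\cos\frac{2\pi2^lj}n\Big).$$

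**Lemma 2** *For all $j,k\in\mathbb Z_n$ we have $\sigma_{-j}=\sigma_j$ and*
$$\sigma_j\ge c(\langle j\rangle/n)^\beta,\qquad|\sigma_j-\sigma_k|\le C(|j-k|/n)^\beta .$$

**Proof:** The symmetry is clear, and $\sigma_0=\varepsilon\ge n^{-\beta}$ by the choice of $n$. For $j\ne0$ choose $l\in\{0,\dots,p-1\}$ with $n/4<2^l|j|\le n/2$. The $l$-th term of the sum is then at least $2^{-\beta l}\ge(|j|/n)^\beta$. As $1-q\ge1-2^{-1/4}$, the lower bound follows.

For $d=|j-k|\ge1$ we have
$$|\sigma_j-\sigma_k|\le\frac{2\pi d}n+\sum_{l\ge0}2^{-\beta l}\min\Big\{2,\frac{2\pi2^ld}n\Big\}.$$
Split the sum at $2^l=n/d$. Both parts are geometric series with ratios bounded away from one, and both are at most $C(d/n)^\beta$. □

The next lemma is a discrete form of a weighted inequality of Stein and Weiss (1958). We include a proof in order to obtain the dependence on $\delta$.

**Lemma 3** *The matrix $A_{jk}=\langle j-k\rangle^{\beta-1}\langle k\rangle^{-\beta}$, $j,k\in\mathbb Z_n$, satisfies $\|A\|\le C/\delta$.*

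**Proof:** For $a,b\in(0,1)$ with $a+b>1$ we have
$$\sum_k\langle j-k\rangle^{-a}\langle k\rangle^{-b}\le C\Big(\frac1{1-a}+\frac1{1-b}+\frac1{a+b-1}\Big)\langle j\rangle^{1-a-b}. \tag{4}$$
To see this, consider three ranges of $k$. If $|k|\le|j|/2$, then $\langle j-k\rangle\ge\langle j\rangle/2$, and we sum $\langle k\rangle^{-b}$. The range $|j-k|\le|j|/2$ is symmetric to this one. In the remaining range $|k|<3|j-k|$, and we sum $3|k|^{-a-b}$ over $|k|>|j|/2$.

Let $v_k=\langle k\rangle^{-1/2}$. Inequality (4) with $(a,b)=(1-\beta,\beta+\frac12)$ gives $Av\le(C/\delta)v$ entrywise. With $(a,b)=(1-\beta,\frac12)$ it gives $A^\top v\le(C/\delta)v$. The Schur test yields the claim. □

All rows of $L_0$ have the same squared norm $\nu_0$. Let $U$ be the RG sweep for $L_0$ in the order $0,\dots,n-1$ with $\alpha=2/\nu_0$. It is a product of reflections and is therefore orthogonal.

**Lemma 4** $\|(I-U)^{-1}\|\le C/\delta$.

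**Proof:** Let $G=L_0^2$, let $\Lambda$ be its strictly lower triangular part, and put $S=\Lambda-\Lambda^\top$. By Lemma 1, $I-U=L_0(\alpha^{-1}I+\Lambda)^{-1}L_0$. The diagonal of $G$ is $\nu_0I$, so $\alpha^{-1}I+\Lambda=\frac12(G+S)$. Hence
$$(I-U)^{-1}=\tfrac12\big(I+L_0^{-1}SL_0^{-1}\big).$$
It remains to bound the norm of the matrix with entries $\widehat S_{jk}/(\sigma_j\sigma_k)$, where $\widehat S_{jk}=f_j^\star Sf_k$.

Write $G_{st}=G(s-t)$ with indices modulo $n$, and put $g_k=\sigma_k^2=\sum_uG(u)\zeta^{-ku}$. Let $0\le s<n$ and $1\le u<n$. The residue of $s-u$ in $\{0,\dots,n-1\}$ is smaller than $s$ exactly if $u\le s$. Therefore
$$\widehat S_{jk}=\frac1n\sum_{u=1}^{n-1}G(u)\zeta^{-ku}\Big(\sum_{s=u}^{n-1}z^s-\sum_{s=0}^{u-1}z^s\Big),\qquad z=\zeta^{k-j}. \tag{5}$$

*Off-diagonal entries.* For $j\ne k$ the bracket in (5) equals $-2(1-z^u)/(1-z)$. This gives
$$\widehat S_{jk}=\frac2n\,\frac{g_j-g_k}{1-\zeta^{k-j}} .$$
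Since $|1-\zeta^{k-j}|\ge4|j-k|/n$, Lemma 2 yields
$$\frac{|\widehat S_{jk}|}{\sigma_j\sigma_k}\le\frac{|\sigma_j-\sigma_k|}{2|j-k|}\Big(\frac1{\sigma_j}+\frac1{\sigma_k}\Big)\le C(A_{jk}+A_{kj}).$$
By Lemma 3, the off-diagonal part has norm at most $C/\delta$.

*Diagonal entries.* For $j=k$ the bracket in (5) equals $n-2u$. We insert $G(u)=\frac1n\sum_kg_k\zeta^{ku}$ and use
$$\sum_{u=1}^{n-1}\Big(1-\frac{2u}n\Big)\zeta^{ru}=\begin{cases}\mathrm i\cot(\pi r/n),&r\not\equiv0,\\0,&r\equiv0.\end{cases}$$
These cotangents sum to zero over $r$, so we may subtract $g_j$ from every $g_k$. As $g_{-j}=g_j$, we obtain
$$\widehat S_{jj}=\frac{\mathrm i}n\sum_{k\ne\pm j}(g_k-g_j)\cot\frac{\pi(k-j)}n .$$
Averaging the terms for $k$ and $-k$ gives
$$\widehat S_{jj}=\frac{\mathrm i}{2n}\sum_{k\ne\pm j}(g_k-g_j)K_{jk},$$
where
$$K_{jk}=\cot\frac{\pi(k-j)}n-\cot\frac{\pi(k+j)}n=\frac{\sin(2\pi j/n)}{\sin\frac{\pi(k-j)}n\,\sin\frac{\pi(k+j)}n}.$$
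In particular, $\widehat S_{00}=0$.

Let $j\ne0$ and $d=\min\{|k-j|,|k+j|\}$. Each value of $d$ occurs for at most four $k$. The two expressions for $K_{jk}$ give $|K_{jk}|\le Cn\min\{1/d,|j|/d^2\}$. Lemma 2 gives $|\sigma_k-\sigma_j|\le C\sigma_j(d/|j|)^\beta$, and hence
$$|g_k-g_j|\le C\sigma_j^2\big[(d/|j|)^\beta+(d/|j|)^{2\beta}\big].$$
Consequently,
$$\frac{|\widehat S_{jj}|}{\sigma_j^2}\le C\sum_{1\le d\le|j|}\frac{(d/|j|)^\beta}{d}+C\sum_{d>|j|}\frac{|j|\,(d/|j|)^{2\beta}}{d^2}\le\frac C\beta+\frac C{1-2\beta}\le\frac C\delta .$$
Adding the bounds for the two parts proves the lemma. □

### Proof of Theorem 1

The structural properties of $P$ were verified in section 4.1.

**Part (a).** The leaf rows of $L$ form the matrix $B=(-\gamma Q\ \ I)$. Each has squared norm $\nu_1=1+\frac{11}{45}\gamma^2$. A ring row has a diagonal entry of at least $15/16$ and two entries of modulus at least $15\gamma/32$. For $\gamma\ge0.9$ it follows that
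$$\nu_0-\nu_1\ge\Big(\frac{15}{16}\Big)^2-1+\gamma^2\Big(2\Big(\frac{15}{32}\Big)^2-\frac{11}{45}\Big)\ge\frac1{30}.$$
Thus $\nu=\nu_0$, and $1\le\nu\le2$. For $\alpha=2/\nu$ we obtain
$$\alpha\le2,\qquad\alpha(2-\alpha\nu_1)=4(\nu_0-\nu_1)/\nu_0^2\ge1/30 .$$

The matrix $Q$ is circulant with $\|Q\|=1$. Its eigenvalues are values of $\phi(z)=\sum_{l=0}^4(5-l)z^l/15$ on the unit circle. We have $\phi(1)=1$ and $15(1-z)\phi(z)=5-(z+\dots+z^5)$, so $\phi$ has no zero on the unit circle. Hence $\|Q^{-1}\|\le C$.

Let $V$ be the product of the leaf updates. We have $BB^\top=I+\gamma^2QQ^\top$, and $QQ^\top$ is doubly stochastic. So $\|B\|\le\sqrt2$, and the strictly lower triangular part of $BB^\top$ has norm at most 1. For every vector $v$, Lemma 1 now gives
$$\|Bv\|\le3\|r\|,\qquad\|Vv-v\|\le3\|r\|,\qquad\|r\|^2\le30\big(\|v\|^2-\|Vv\|^2\big). \tag{6}$$

Write the error as $e=(x,y)$, with ring part $x$ and leaf part $y$. One sweep maps $e$ to $(x',y')=V(Ux,y)$, and the next sweep maps this to $V(Ux',y')$. Put
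$$D=\|e\|^2-\|M_{RG}^2e\|^2,\qquad\xi=3\sqrt{30D}.$$
As $U$ is orthogonal, $D$ is the sum of the two nonnegative losses in the leaf passes. We apply (6) to $(Ux,y)$ and to $(Ux',y')$. This shows that each of the vectors
$$y-\gamma QUx,\qquad x'-Ux,\qquad y'-y,\qquad y'-\gamma QUx'$$
has norm at most $\xi$. Therefore
$$\gamma QU(I-U)x=(\gamma QUx-y)+(y-y')+(y'-\gamma QUx')+\gamma QU(x'-Ux)$$
has norm at most $4\xi$. Lemma 4 and $\|Q^{-1}\|\le C$ give $\|x\|\le C\xi/\delta$. Moreover, $\|y\|\le\|x\|+\xi$.

Thus $\|e\|^2\le CD/\delta^2$, that is, $\|M_{RG}^2e\|^2\le(1-c\delta^2)\|e\|^2$. This proves the norm bound. The bounds on $\varrho$ and $\tau$ follow from it.

**Part (b).** Fix any order. In TD(0) the ring values do not depend on the leaves. Hence $M_{TD}$ is block triangular, and its leaf block is $(1-\alpha)I$. If $\alpha\ge2$, then $\varrho(M_{TD})\ge1$. So let $\alpha<2$.

Write $L_0=dI-W$. Here $d\le1-\gamma/32$, and $W$ is nonnegative, symmetric and irreducible, with zero diagonal and row sums $d-\varepsilon$. Thus
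$$\frac1\alpha-\frac d2\ge\frac\gamma{64}\ge\frac1{72}.$$
Let $W_-$ contain those entries $W_{st}$ for which $t$ is updated before $s$, and let $W_+=W_-^\top$. A sweep maps the ring error $x$ to the solution $x'$ of
$$x'=x-\alpha(dx-W_-x'-W_+x).$$
It therefore has the eigenvalue $1-\mu$ whenever $d-\mu/\alpha$ is an eigenvalue of $W(\mu)=(1-\mu)W_-+W_+$. By the Perron–Frobenius theorem, this holds at every zero $\mu\in[0,1)$ of the continuous function
$$F(\mu)=\varrho(W(\mu))-d+\mu/\alpha .$$
We have $F(0)=-\varepsilon$.

To bound $F$ from below we use geometric symmetrisation (Schwenk, 1986). Let $v>0$ be the Perron vector of $W(\mu)$. Pairing the terms $(s,t)$ and $(t,s)$ and applying the inequality of arithmetic and geometric means gives
$$\varrho(W(\mu))=\frac1n\sum_{s,t}W(\mu)_{st}\frac{v_t}{v_s}\ge\frac1n\sum_{s,t}\sqrt{W(\mu)_{st}W(\mu)_{ts}}=\sqrt{1-\mu}\,(d-\varepsilon).$$
Since $\sqrt{1-\mu}\ge1-\mu/2-\mu^2/2$ and $d\le1$, we obtain
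$$F(\mu)\ge\mu/72-\mu^2/2-\varepsilon .$$

Put $C_0=144^2/2$. If $\varepsilon\le1/C_0$, then $F(144\varepsilon)\ge0$. So $F$ has a zero in $(0,144\varepsilon]$, and $\varrho(M_{TD})\ge1-144\varepsilon$. If $\varepsilon>1/C_0$, the bound $\varrho(M_{TD})\ge1-C_0\varepsilon$ is trivial. It therefore holds in all cases.

Finally, $\|M_{TD}^t\|\ge\varrho(M_{TD})^t\ge1-C_0\varepsilon t$ for every $t\ge1$. Hence $\tau(M_{TD})\ge H/(2C_0)$. □
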